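# A Short Proof of the Convergence Rate for Deep Regression with Functional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Hong, Ding and Wang (2026) state that least squares over a ReLU network attains the minimax prediction rate in the functional linear model, up to logarithmic factors. We give a short, self-contained proof. Clipping the noise and the estimation error at a common level makes the problem bounded, and the inequality $e^v\le 1+v+v^2$ then suffices. The original statement leaves the network class unspecified and assumes only finite-variance errors, while its proof invokes a bound for Gaussian errors. We prove the rate for every class with the properties used in that proof when the errors are sub-exponential. We also prove it for an explicit two-neuron class when the errors have only finite variance. The two statements cannot be merged: for an ordinary fully connected class, no fixed number of error moments is enough.

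## 1. Introduction

When the covariate in a regression is a curve, it is usually summarized by its leading principal component scores. The number of scores must grow with the sample size, and the scores are in general unbounded. So is the regression function, even when it is linear.

Standard risk bounds for neural networks assume a bounded regression function on a fixed cube. Zhou et al. (2026), henceforth ZHDW, extend these bounds to functional covariates. Their main result, Theorem 3.4, gives the prediction rate $n^{(1-a-2b)/(a+2b)}$ in the functional linear model, where $a$ and $b$ are the decay exponents of the eigenvalues and of the slope coefficients. Their proof truncates the scores, introduces a ghost sample, and integrates a Bernstein bound for a normalized maximum. It then treats separately the cross terms coming from the noise and from the omitted scores.

In this paper, we show that these steps can be dropped. The residual of a network $g$ is the difference between the noise $\varepsilon$ and the error $g-f$. Clipping both at the same level can only shrink this difference. The least squares inequality therefore passes to bounded variables, whatever the distribution of the covariate, and one exponential moment bound completes the proof. We also determine in what sense the theorem holds under finite variance. The results of ZHDW on generalized linear and nonparametric models are not considered.

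Section 2 reviews earlier work, and Section 3 states the results. Network classes and all proofs are treated in the Appendix.

## 2. Background and Literature Review

### 2.1. Regression Models with Functional Covariates

Principal component estimators for the functional linear model were analyzed by Cai & Hall (2006) and Hall & Horowitz (2007). Cai & Yuan (2012) studied minimax prediction at a new random curve. Keeping $K$ scores costs a variance of order $K/n$ and a squared bias of order $K^{1-a-2b}$, and balancing the two gives the rate above. Jiao & McKeague (2026) obtain polynomial rates for networks in structured nonlinear models. They assume a bounded regression functional and sub-Gaussian noise.

### 2.2. Deep Neural Network Regression

ZHDW adapt the oracle inequalities of Schmidt-Hieber (2020, Lemma 4) and Suzuki (2019, Proposition 4), which concern bounded targets and Gaussian noise. Li et al. (2026, Proposition 5.3) give a recent sub-Gaussian version. A second approach truncates the response and pays for its tail (Bagirov et al., 2009; Klusowski & Barron, 2016; Bauer & Kohler, 2019). It often relies on the uniform deviation inequality in Theorem 11.4 of Györfi et al. (2002).

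The argument closest to ours is that of Barron (1991) for bounded responses and countable classes. From it we take the idea of absorbing the variance of the excess loss into its mean. Bounding an expected maximum by Jensen's inequality is also classical (Boucheron et al., 2013, Section 2.5). Grünwald & Mehta (2020) recover an unbounded risk from its bounded part through a "witness condition", and our last step is in that spirit. What we add is the choice of quantities to clip, which lets the bounded argument handle an unbounded target and the omitted scores at once.

Heavy-tailed noise is known to slow down least squares (Han & Wellner, 2019). Fan et al. (2024) prove this for ReLU networks in nonparametric regression, by constructing networks that fit outliers. Our lower bound adapts their idea to a linear target and five neurons.

## 3. Deep Regression with Functional Covariates

Let $X=\mu+\sum_{k\ge1}\xi_k\phi_k$ be the Karhunen–Loève expansion of a random element of $\mathcal L^2[0,1]$. The scores $\xi_k$ are centered and uncorrelated, with variances $\lambda_k$. We observe $n$ independent copies of $(X,Y)$, where

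$$Y=f(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]\le\varsigma^2<\infty.$$

This includes every centered error of finite variance that is independent of $X$. As in ZHDW, the input is the vector $\boldsymbol\xi=(\xi_1,\dots,\xi_K)^\top$ of true scores, and

$$\hat f\in\arg\min_{g\in\mathcal F}\ \mathbb P_n\{Y-g(\boldsymbol\xi)\}^2,\qquad \mathfrak R(\hat f,f)=\|\hat f-f\|^2. \tag{1}$$

Here $\mathbb P_n$ is the sample average, and $\|\cdot\|$ is the $L^2$ norm over a new observation. All functions and selections are taken to be measurable.

We write $\sigma(u)=u_+=\max(u,0)$ for the ReLU and $[u]_T=\max\{-T,\min(u,T)\}$ for clipping at level $T$. The sub-exponential norm is $\|Z\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|Z|/t}\le2\}$. The symbols $\widetilde O$ and $\widetilde O_P$ hide powers of $\log n$. The following assumptions are those of ZHDW.

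**Assumption 3.1.** $\lambda_k\asymp k^{-a}$, with $a>1$.

**Assumption 3.2.** $\sup_k\|\xi_k\|_{\psi_1}<\infty$.

### 3.1. Functional Linear Regression

**Assumption 3.3.** $f(X)=\int_0^1(X-\mu)\beta=\sum_kb_k\xi_k$, where $\beta=\sum_kb_k\phi_k$ and $b_k\asymp k^{-b}$, with $b>1/2$.

As in ZHDW, take $K\asymp n^{1/(a+2b)}$. Put $f_K=\sum_{k\le K}b_k\xi_k$. Since the scores are uncorrelated,

$$\|f-f_K\|^2=\sum_{k>K}\lambda_kb_k^2\lesssim K^{1-a-2b}\asymp\frac Kn\asymp n^{\frac{1-a-2b}{a+2b}}. \tag{2}$$

ZHDW describe $\mathcal F$ only as a fully connected ReLU network. Their proof uses three properties of the class: it contains $f_K$, its supremum norm is of logarithmic order, and its metric entropy at scale $1/n$ is $O(K\log n)$. We ask for slightly less.

**Definition 3.4.** A class $\mathcal F=\mathcal F_n$ is *admissible* if there are a number $M\ge1$, a finite set $\mathcal G$ of functions, and a function $\Delta:\mathbb R^K\to[0,\infty]$, with

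$$M=\widetilde O(1),\qquad\log|\mathcal G|=\widetilde O(K),\qquad\|\Delta\|\le1/n,$$

such that:

- (a) $\inf_{g\in\mathcal F}\|g-f_K\|^2=\widetilde O(K/n)$;
- (b) every $g\in\mathcal F$ satisfies $|g|\le M+\Delta$ pointwise;
- (c) every $g\in\mathcal F$ satisfies $|g-g'|\le\Delta$ pointwise for some $g'\in\mathcal G$.

The setting of ZHDW's oracle inequality is the case in which $\Delta=1/n$ on a set of probability one. Appendix A verifies admissibility directly for fully connected networks.

**Theorem 3.5.** *Let Assumptions 3.1 to 3.3 hold, and let $\hat f$ be given by (1).*

*(i) If $\mathcal F$ is any admissible class and $\|\varepsilon\|_{\psi_1}<\infty$, then*

$$\mathbb E\,\mathfrak R(\hat f,f)=\widetilde O\Big(n^{\frac{1-a-2b}{a+2b}}\Big),\qquad\text{and hence}\qquad\mathfrak R(\hat f,f)=\widetilde O_P\Big(n^{\frac{1-a-2b}{a+2b}}\Big).$$

*(ii) If $\mathcal F$ consists of the networks $\sigma(L(\boldsymbol\xi))-\sigma(-L(\boldsymbol\xi))$ with $L$ affine, then with no further condition on $\varepsilon$,*

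$$\mathfrak R(\hat f,f)=O_P\Big(n^{\frac{1-a-2b}{a+2b}}\Big).$$

Part (i) is the statement that the proof in ZHDW addresses. Their bound on the noise term, equation (34), is taken from Suzuki (2019), where the noise is Gaussian. Our proof assumes less and quotes no concentration or empirical process theorem. It uses the functional structure only through (2), and it does not need Assumption 3.2. Under the three properties used by ZHDW, it gives a bound of order $(M^2+\log^2n)K\log n/n$. This matches their bound for sub-exponential scores, including the logarithms.

Part (ii) covers the reading in which the architecture may be chosen and the errors have only finite variance. Its class is the set of affine maps, which is also the depth-one case of ZHDW's definition of a network. The estimator is then ordinary least squares on the scores, and the proof follows the usual random design analysis (Cohen et al., 2013; Hsu et al., 2014).

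### 3.2. Heavy-Tailed Errors

The remaining reading is that the rate holds for all admissible networks and all errors of finite variance. This is false.

**Theorem 3.6.** *Fix $p>2$ and let $a=b=4p$. There is a model satisfying Assumptions 3.1 to 3.3 in which the scores are bounded, and $\varepsilon$ is symmetric, independent of $X$, and has finite moments of all orders below $p$. In this model there is an admissible fully connected class, with one hidden layer of width five, such that for some $c>0$,*

$$\mathbb P\Big\{\mathfrak R(\hat f,f)\ge c\,n^{\frac1{8p}}\,n^{\frac{1-a-2b}{a+2b}}\Big\}\to1.$$

The class in this example contains $f_K$, is bounded by 3, and has entropy $O(K\log n)$. It thus has all three properties used by ZHDW. Since $p$ is arbitrary, the tail condition in Theorem 3.5(i) cannot be replaced by finiteness of any single moment.

## A. Which Networks Are Admissible?

Let $\mathcal N(D,W,B,M)$ be the class of all functions

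$$x\mapsto[L_D\circ\sigma\circ L_{D-1}\circ\cdots\circ\sigma\circ L_1(x)]_M,\qquad x\in\mathbb R^K.$$

Here the $L_\ell$ are affine, the hidden layers have width $W$, and every weight and bias ranges freely over $[-B,B]$. The clipping is itself a ReLU layer, since $[u]_M=\sigma(u+M)-\sigma(u-M)-M$. Put

$$\Lambda(x)=1+|x|_1,\qquad\nu=\sum_{k\le K}|b_k|\,\|\xi_k\|_{\psi_1}.$$

**Proposition A.1.** *Let Assumptions 3.1 to 3.3 hold. Suppose that $D,W\ge2$, $M\ge1$ and $B\ge\max(1,\sup_k|b_k|)$, and that $D$, $W$, $M$ and $\log B$ are $\widetilde O(1)$. Then $\mathcal N(D,W,B,M)$ contains $[f_K]_M$ and satisfies (b) and (c), with $\Delta=\Lambda/(n\|\Lambda\|)$ and $\log|\mathcal G|=\widetilde O(K)$. It is admissible if $M\ge\nu\log n$.*

If $b\ge1$, Assumption 3.2 gives $\nu=O(\log n)$. If the standardized scores $\xi_k/\sqrt{\lambda_k}$ are uniformly sub-exponential, as for Gaussian $X$, then $\nu\lesssim\sum_kk^{-b-a/2}<\infty$ for every $b>1/2$. In both cases $M=\log^3n$ works. Otherwise the existence of a logarithmic output bound is a hypothesis, as it is for ZHDW, whose final estimate carries the factor $M^2$. Theorem 3.5(ii) needs no such bound.

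ZHDW also suggest measuring the supremum norm and the entropy only on a cube $|x|_\infty\le C\log n$. Definition 3.4 covers this variant, without clipping, whenever $|g|\le n^c\Lambda$ for all $g\in\mathcal F$ and a fixed $c$. That is the case for fixed depth and polynomially bounded widths and weights. Take a $1/(2n)$-net $\mathcal G\subset\mathcal F$ on the cube, and let

$$\Delta=\frac1{2n}+2n^c\Lambda\,\mathbf 1\{|x|_\infty>C\log n\}.$$

By Assumption 3.2, $\mathbb E\Lambda^4\lesssim K^4$, and $\boldsymbol\xi$ leaves the cube with probability at most $2Kn^{-c'C}$ for some $c'>0$. For large $C$ and $n$, Cauchy–Schwarz gives $\|\Delta\|\le1/n$.

## B. Proofs of Theorems

If $V_1,\dots,V_N$ are bounded functions of one observation with $V_j\le1$, then

$$\mathbb E\max_{j\le N}\big(\mathbb P_nV_j-\mathbb EV_j-\mathbb EV_j^2\big)\le\frac{\log N}n. \tag{3}$$

Indeed, $e^v\le1+v+v^2$ for $v\le1$, so $\mathbb Ee^{V_j}\le\exp(\mathbb EV_j+\mathbb EV_j^2)$. By independence, each variable $\exp\{n(\mathbb P_nV_j-\mathbb EV_j-\mathbb EV_j^2)\}$ has mean at most 1. Their maximum therefore has mean at most $N$, and Jensen's inequality gives (3).

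***Proof of Theorem 3.5(i).*** Fix $g_0\in\mathcal F$ and $T\ge2M$. Define

$$\bar\varepsilon=[\varepsilon]_T,\qquad h_g=[g-f]_T,\qquad Z_g=(\bar\varepsilon-h_g)^2-\bar\varepsilon^2,\qquad\tau=\mathbb E(\varepsilon^2-\bar\varepsilon^2).$$

By (c), choose $\hat g\in\mathcal G$ with $|\hat f-\hat g|\le\Delta$.

*Step 1: clipping.* Clipping is 1-Lipschitz, so $|\bar\varepsilon-h_g|\le|\varepsilon-(g-f)|=|Y-g|$ for every $g$. For the same reason $|h_{\hat g}-h_{\hat f}|\le\Delta$, and so $|Z_{\hat g}-Z_{\hat f}|\le4T\Delta$. Since $\mathbb P_n(Y-\hat f)^2\le\mathbb P_n(Y-g_0)^2$,

$$\mathbb E\,\mathbb P_nZ_{\hat g}\le\mathbb E(Y-g_0)^2-\mathbb E\bar\varepsilon^2+\frac{4T}n=\|g_0-f\|^2+\tau+\frac{4T}n. \tag{4}$$

*Step 2: the bounded problem.* For fixed $g$ we have $Z_g=h_g(h_g-2\bar\varepsilon)$ and $\mathbb E[\varepsilon h_g]=0$. Also $2T|\varepsilon-\bar\varepsilon|\le\varepsilon^2-\bar\varepsilon^2$. Hence

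$$|Z_g|\le3T|h_g|\le3T^2,\qquad\mathbb EZ_g=\|h_g\|^2+2\mathbb E[(\varepsilon-\bar\varepsilon)h_g]\ge\|h_g\|^2-\tau.$$

Thus $V_g=-Z_g/(18T^2)$ satisfies $V_g\le1$ and $18T^2(\mathbb EV_g+\mathbb EV_g^2)\le\tau-\|h_g\|^2/2$. Apply (3) to $\{V_g:g\in\mathcal G\}$, and bound the maximum below by its term at $\hat g$. This gives

$$\frac12\,\mathbb E\|h_{\hat g}\|^2\le\mathbb E\,\mathbb P_nZ_{\hat g}+\tau+\frac{18T^2\log|\mathcal G|}n. \tag{5}$$

*Step 3: removing the clipping.* By (b), $|\hat f-f|\le T+2\Delta+|g_0-f|$. Therefore

$$|\hat f-f|=|h_{\hat f}|+(|\hat f-f|-T)_+\le|h_{\hat g}|+3\Delta+|g_0-f|,$$

and $\mathfrak R(\hat f,f)\le3\|h_{\hat g}\|^2+27/n^2+3\|g_0-f\|^2$. Inserting (4) and (5), and taking the infimum over $g_0$, yields

$$\mathbb E\,\mathfrak R(\hat f,f)\le9\inf_{g\in\mathcal F}\|g-f\|^2+12\tau+\frac{108\,T^2(1+\log|\mathcal G|)}n. \tag{6}$$

Take $T=2M+C\log n$. As $\varepsilon$ is sub-exponential, $\tau=\mathbb E(\varepsilon^2-T^2)_+=O(1/n)$ for large $C$. By (2) and Definition 3.4, every term in (6) is then $\widetilde O(K/n)$. Markov's inequality gives the bound in probability. $\square$

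***Proof of Theorem 3.5(ii).*** Let $z=(1,\xi_1/\sqrt{\lambda_1},\dots,\xi_K/\sqrt{\lambda_K})^\top$, so that $\mathbb Ezz^\top=I$. Put $S=\sum_iz_iz_i^\top$ and $r=f-f_K$. Write $\hat f-f_K=v^\top z$. Since $\mathbb E[zr]=0$, we have $\mathfrak R(\hat f,f)=|v|^2+\|r\|^2$.

The vector $(v^\top z_i)_{i\le n}$ is the orthogonal projection of $(\varepsilon_i+r(X_i))_{i\le n}$ onto the column space of the design, which has dimension at most $K+1$. Conditioning on $X_1,\dots,X_n$ and using (2) gives

$$\mathbb E[v^\top Sv]\le\varsigma^2(K+1)+n\|r\|^2\lesssim K.$$

The following lemma is proved in Appendix C.

**Lemma B.1.** *Under Assumptions 3.1 to 3.3, $\mathbb P\{\lambda_{\min}(S)\ge n/8\}\to1$.*

Hence $|v|^2=O_P(K/n)$, and (2) completes the proof. $\square$

***Proof of Theorem 3.6.*** Here $n\asymp K^{12p}$, and we take $n$ large throughout.

*The model.* Let $U$ be uniform on $[-1,1]$, and let $P_k$, $k\ge1$, be the Legendre polynomials. The variables $P_k(U)$ are centered and uncorrelated, with variances $1/(2k+1)$. On $[-1,1]$ we have $|P_k|\le1$ and $|P_k'|\le k(k+1)/2\le k^2$. Set

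$$\xi_k=k^{-(a-1)/2}P_k(U),\qquad b_k=k^{-b},\qquad\mu=0,\qquad\phi_k(t)=\sqrt2\cos(\pi kt).$$

Assumptions 3.1 to 3.3 hold. Moreover $\xi_1=U$, $|\boldsymbol\xi|_1\le2$ and $|f_K|\le2$. Let $\varepsilon$ be symmetric and independent of $U$, with $\mathbb P(|\varepsilon|>t)=t^{-p}$ for $t\ge1$.

*The class.* Put $w=K^{10}/n$, $s=w^{-1/2}$ and $\mathcal F=\mathcal N(2,5,2s,3)$. By Proposition A.1, this class contains $[f_K]_3=f_K$ and satisfies (b) and (c). It is therefore admissible, and $\Delta(\boldsymbol\xi)\le3/n$.

Regard $d_g=g-f$ as a function of $U$. Since $a>8$, the series $\sum_kk^{2-(a-1)/2}$ converges. Hence every $d_g$ with $g\in\mathcal F$ is $(C/w)$-Lipschitz, for an absolute constant $C$. By (1), $\hat f$ maximizes

$$\Gamma(g)=\sum_{i=1}^n\{2\varepsilon_id_g(U_i)-d_g(U_i)^2\}.$$

*Step 1: fitting one outlier gives a large gain.* Let $\varepsilon_J$ be the largest error. Then $\mathbb P(\varepsilon_J\le K^{11})=(1-K^{-11p}/2)^n\to0$. With $y=s(u-U_J)$, define the tent

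$$H(u)=s\{\sigma(y+1/s)-2\sigma(y)+\sigma(y-1/s)\}=(1-|u-U_J|/w)_+.$$

It uses three neurons with parameters in $[-2s,2s]$, and $f_K$ uses two. As $|f_K+H|\le3$, the function $f_K+H(\xi_1)$ belongs to $\mathcal F$. Write $r_i=(f-f_K)(X_i)$. Using $(H-r)^2\le2H+2r^2$, we obtain

$$\tfrac12\Gamma(f_K+H)\ge\varepsilon_J-1-\sum_{i\ne J}(|\varepsilon_i|+1)H(U_i)-\sum_i(\varepsilon_ir_i+r_i^2).$$

Given the errors and $U_J$, the other $U_i$ are uniform. The first sum therefore has mean $O(nw)=O(K^{10})$. The second sum is $O_P(K)$ by (2). Thus $\Gamma(\hat f)\ge K^{11}$ with probability tending to one.

*Step 2: uniformly accurate networks gain less.* Put $\eta=K^{-5/2}$ and $T=K^{49/4}$. Since $nT^{-p}\to0$, with probability tending to one $\varepsilon_i=[\varepsilon_i]_T$ for all $i$.

Suppose that $g\in\mathcal F$ has $\sup|d_g|\le\eta$. Its neighbor $g'\in\mathcal G$ then has $\sup|d_{g'}|\le2\eta$, and

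$$|\Gamma(g)-\Gamma(g')|\le\frac3n\sum_i(2|\varepsilon_i|+3\eta)=O_P(1).$$

For each such $g'$, let $V=(2[\varepsilon]_Td_{g'}-d_{g'}^2)/(4T\eta)$, so that $V\le1$. By symmetry and independence of $\varepsilon$,

$$\mathbb EV=-\frac{\|d_{g'}\|^2}{4T\eta},\qquad\mathbb EV^2\le\frac{4(\mathbb E\varepsilon^2+\eta^2)\|d_{g'}\|^2}{(4T\eta)^2}.$$

Because $T\eta\to\infty$, we have $\mathbb EV+\mathbb EV^2\le0$. Apply (3) to these functions together with the zero function, and then use Markov's inequality. Uniformly over $g\in\mathcal F$ with $\sup|d_g|\le\eta$, this gives

$$\Gamma(g)\le O_P\{1+T\eta\log(|\mathcal G|+1)\}=\widetilde O_P(K^{43/4})=o_P(K^{11}).$$

*Step 3: conclusion.* By Steps 1 and 2, $\sup|d_{\hat f}|>\eta$ with probability tending to one. On this event, the Lipschitz bound gives $|d_{\hat f}|\ge\eta/2$ on a subinterval of $[-1,1]$ of length $\eta w/(2C)$. Consequently

$$\mathfrak R(\hat f,f)\gtrsim\eta^3w=K^{3/2}\cdot\frac Kn\asymp n^{\frac1{8p}}\,n^{\frac{1-a-2b}{a+2b}}.\qquad\square$$

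## C. Proofs of Auxiliary Results

***Proof of Lemma B.1.*** We use the method of Ahlswede & Winter (2002). It rests on the Golden–Thompson inequality, which states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for real symmetric matrices $A$ and $A'$.

Let $R=n/\log^2n$. For each fixed $q\ge1$, Minkowski's inequality and Assumptions 3.1 and 3.2 give $(\mathbb E|z|^{2q})^{1/q}\le C_qK^{a+1}$. Since $a+1<a+2b$, a large enough $q$ gives

$$\mathbb E\big[|z|^2\mathbf 1\{|z|^2>R\}\big]\le R\,(C_qK^{a+1}/R)^q\to0.$$

So, for large $n$, the vector $y=R^{-1/2}z\,\mathbf 1\{|z|^2\le R\}$ satisfies $|y|\le1$ and $\mathbb Eyy^\top\succeq I/(2R)$. As $e^{-t}\le1-t/2$ on $[0,1]$, it follows that $\mathbb Ee^{-yy^\top}\preceq e^{-1/(4R)}I$. Applying Golden–Thompson and independence $n$ times,

$$\mathbb E\operatorname{tr}\exp\Big(-\sum_iy_iy_i^\top\Big)\le(K+1)e^{-n/(4R)}.$$

Since $S\succeq R\sum_iy_iy_i^\top$, the event $\lambda_{\min}(S)<n/8$ forces this trace to exceed $e^{-n/(8R)}$. By Markov's inequality, its probability is at most $(K+1)e^{-n/(8R)}\to0$. $\square$

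***Proof of Proposition A.1.*** Two first-layer neurons compute $\sigma(f_K)$ and $\sigma(-f_K)$. Later hidden layers copy them, and the last layer subtracts them. So the class contains $[f_K]_M$. Condition (b) holds because the output is clipped.

For (c) we round the parameters, as in Schmidt-Hieber (2020, Lemma 5) and Ou & Bölcskei (2024). Let $A=B(W+1)$, and let $u_\ell$ be the output of $L_\ell$. By induction, $|u_\ell|_\infty\le A^\ell\Lambda$. Round each parameter toward zero to a multiple of $\delta$, and let $u_\ell'$ be the resulting outputs, with $u_0=u_0'=x$. Then

$$|u_\ell-u_\ell'|_\infty\le A|u_{\ell-1}-u_{\ell-1}'|_\infty+\delta A^\ell\Lambda,\qquad\text{so}\qquad|u_D-u_D'|\le\delta DA^D\Lambda.$$

Choose $\delta=1/(nDA^D\|\Lambda\|)$, and let $\mathcal G$ be the set of rounded networks. Then (c) holds with the stated $\Delta$. There are at most $WK+DW(W+1)$ parameters, and $\|\Lambda\|\lesssim K$. Hence

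$$\log|\mathcal G|\le\{WK+DW(W+1)\}\log(1+2B/\delta)=\widetilde O(K).$$

This bound is $O(K\log n)$ when $D$ and $W$ are fixed and $B$ is polynomial in $n$.

Finally, the triangle inequality for $\|\cdot\|_{\psi_1}$ gives $\mathbb Ee^{|f_K|/\nu}\le2$. Since $t_+^2\le2\nu^2e^{t/\nu}$, the condition $M\ge\nu\log n$ implies

$$\|[f_K]_M-f_K\|^2=\mathbb E(|f_K|-M)_+^2\le4\nu^2e^{-M/\nu}\le4\nu^2/n=\widetilde O(1/n).$$

This proves (a). $\square$
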